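# Equilibrium problems without closedness: existence along rays and converse theorems

Claude

*Autonomous unpublished manuscript*

**Abstract** We show that Balaj's hypotheses on a pair of bifunctions, together with continuity on polytopes, produce a ray along which countably many prescribed equilibrium inequalities hold asymptotically. Consequently, in Brezis' existence theorem for bounded demicontinuous operators in reflexive spaces, pseudomonotonicity is needed for only one sequence on each bounded ray. The main result is an exact criterion for an arbitrary bounded continuous operator $T$ on a closed convex subset of a reflexive Banach space. The variational inequality for $T+M$ is solvable for every bounded continuous $M$ of class $(S_+)$ that makes the sum coercive if and only if each bounded ray carries a sequence $x_n\rightharpoonup x$ with $\liminf\langle Tx_n,x_n-x\rangle\ge0$. We also determine the compact convex sets on which all weak\* upper semicontinuous, compact-valued operators have solvable variational inequalities. The method characterizes the Schur and Dunford–Pettis properties, and shows that a known theorem on vector variational inequalities can fail in incomplete normed spaces.

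**Keywords** Equilibrium problem · KKM lemma · Pseudomonotone operator · Variational inequality · Dunford–Pettis property

## 1 Introduction and preliminaries

Given a nonempty convex subset $X$ of a real Hausdorff topological vector space and a bifunction $f:X\times X\to\mathbb R$, the equilibrium problem [2] is to

$$\text{find } x_0\in X \text{ such that } f(x_0,y)\ge 0 \text{ for all } y\in X. \tag{EP}$$

The existence theorems descending from Ky Fan's lemma [10] have an algebraic part, which makes any finitely many of these inequalities compatible. Balaj [1] expressed this part by means of a second bifunction. We give a name to his hypotheses.

**Definition 1** A pair $(f,g)$ of real bifunctions on $X\times X$ is *admissible* if

(i) $\min_{z\in A}g(z,x)\le0$ whenever $A\subseteq X$ is finite and $x\in\operatorname{conv}A$;

(ii) to each $y\in X$ there corresponds $z\in X$ such that $f(x,y)\ge0$ for all $x\in X$ with $g(z,x)\le0$.

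In the terminology of [1], $g$ is properly quasimonotone and $-g$ is generalized pseudomonotone with respect to $-f$.

The passage from finitely many inequalities to all of them is topological. In [1, Theorem 1] it rests on coercivity and on the assumption that the sets $\{x:f(x,y)\ge0\}$ are compactly closed. In [3, 4] it rests on pseudomonotonicity in the sense of Brezis. Both assumptions restrict the behaviour of $f$ along *every* convergent sequence.

Our purpose is to find out how much of this is necessary. The question arises within [1] itself: closedness can fail in the application to variational inequalities [1, Theorem 11], and we shall see that solutions can then fail to exist. For bounded *linear* operators in Hilbert spaces, Ernst and Théra [9] proved that pseudomonotonicity is necessary for solvability on all bounded closed convex sets and for all right-hand sides. For nonlinear operators, the relevant objects turn out to be curves rather than sequences.

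**Definition 2** A *ray* in $X$ is a continuous map $\gamma:[0,\infty[\,\to X$, not necessarily injective. A *sequence on* $\gamma$ is a sequence $\gamma(s_n)$ with $s_n\to\infty$. In a normed space, continuity of a ray refers to the norm.

In Sect. 2 we prove an intersection theorem of KKM type whose conclusion is a ray, and apply it to admissible pairs.

Section 3 extends Brezis' theorem and contains the main result, Theorem 6. It identifies the bounded continuous operators in reflexive spaces that can be added to every bounded continuous operator of class $(S_+)$ without loss of solvability, the sum being coercive. For a cubic lattice operator on a ball of $\ell_2$, pseudomonotonicity holds up to radius $1$, whereas the exact threshold for this solvability property is $\sqrt2$.

Section 4 treats operators that are continuous only for a weak topology on the dual. There we determine the compact convex sets on which [1, Theorem 11] holds.

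Throughout, a polytope is the convex hull of a finite set, $E^*$ is the topological dual of $E$, and $\rightharpoonup$ denotes weak convergence.

## 2 Scalar equilibrium problems

Let $e_1,e_2,\dots$ be the unit vectors in the space of finitely supported sequences. Put $\Delta_n=\operatorname{conv}\{e_1,\dots,e_n\}$ and $\Delta=\bigcup_n\Delta_n$.

We use the fixed point index $\operatorname{ind}(\Phi,V,P)$ of a continuous self-map $\Phi$ of a simplex $P$. It is defined for relatively open sets $V$ in which the fixed points of $\Phi$ form a compact set (see [12]). The index equals $1$ for $V=P$. It is additive over disjoint open subsets of $V$ that together contain all the fixed points in $V$, and it is invariant under homotopies whose fixed point set in $V\times[0,1]$ is compact. If $\Phi(P)$ lies in a face $P'$, then $\operatorname{ind}(\Phi,V,P)=\operatorname{ind}(\Phi,V\cap P',P')$.

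**Lemma 1** *Let $u_1,u_2,\ldots:\Delta\to\mathbb R$ be continuous on each $\Delta_m$. Assume that for every $\lambda\in\Delta$ there is an index $i$ with $\lambda_i>0$ and $u_i(\lambda)\ge0$. Then there exists a piecewise affine map $\pi:[0,\infty[\,\to\Delta$ such that*

$$\liminf_{s\to\infty}u_i(\pi(s))\ge0\quad\text{for all } i.$$

**Proof** Consider the decreasing sequence of sets

$$U_n=\{\lambda\in\Delta: u_i(\lambda)>-1/n \text{ for } i=1,\dots,n\}.$$

By a component of $U_n$ we mean a maximal set of points that can be joined to one another by polygonal lines in $U_n$. Each component meets each $\Delta_m$ in a relatively open set.

Put $w_i=\max\{0,-u_i\}$ and $v_n=\max\{0,\frac1n-\sum_{i\le n}w_i\}$, and define $\Phi_n:\Delta\to\Delta_n$ by

$$\Phi_n=\frac{v_ne_1+\sum_{i\le n}w_ie_i}{v_n+\sum_{i\le n}w_i}.$$

The denominator is at least $1/n$, so $\Phi_n$ is continuous on each $\Delta_m$.

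If $\lambda\notin U_n$, then $v_n(\lambda)=v_{n+1}(\lambda)=0$. Hence both $\Phi_n(\lambda)$ and $\Phi_{n+1}(\lambda)$ are supported by $\{i:u_i(\lambda)<0\}$. By hypothesis, $\lambda$ is not supported by this set. Therefore

$$\text{all fixed points of } (1-t)\Phi_n+t\Phi_{n+1},\ 0\le t\le1,\ \text{lie in } U_n. \tag{1}$$

We construct components $C_n$ of $U_n$ such that

$$C_{n+1}\subseteq C_n,\qquad \operatorname{ind}(\Phi_n,C_n\cap\Delta_n,\Delta_n)\ne0.$$

Since $u_1(e_1)\ge0$ and $\Delta_1=\{e_1\}$, we may take for $C_1$ the component containing $e_1$.

Suppose that $C_n$ has been chosen. The fixed points of the homotopy in (1) form a compact subset of $\Delta_{n+1}\times[0,1]$. Those lying over $C_n$ also form a compact set, because the other components of $U_n$ are relatively open. Consequently,

$$\operatorname{ind}(\Phi_{n+1},C_n\cap\Delta_{n+1},\Delta_{n+1})=\operatorname{ind}(\Phi_n,C_n\cap\Delta_{n+1},\Delta_{n+1})=\operatorname{ind}(\Phi_n,C_n\cap\Delta_n,\Delta_n)\neq0.$$

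By (1) with $n+1$ in place of $n$, the fixed points of $\Phi_{n+1}$ in $C_n$ lie in finitely many components of $U_{n+1}$. These components are contained in $C_n$. By additivity one of them has nonzero index, and we call it $C_{n+1}$.

Each $C_n$ is nonempty. Choose $\lambda^n\in C_n$, and let $\pi$ describe on $[n-1,n]$ a polygonal line in $C_n$ from $\lambda^n$ to $\lambda^{n+1}$. Then $\pi(s)\in U_n$ for all $s\ge n-1$. ∎

**Theorem 2** *Let $(f,g)$ be an admissible pair such that, for each $y\in X$, the function $f(\cdot,y)$ is continuous on every polytope contained in $X$. Then for each sequence $(y_i)$ in $X$ there exists a piecewise affine ray $\gamma$ in $X$ with*

$$\liminf_{s\to\infty}f(\gamma(s),y_i)\ge0\quad\text{for all } i.$$

**Proof** Let $z_i$ correspond to $y_i$ as in Definition 1(ii). For $\lambda\in\Delta$ put $x(\lambda)=\sum_k\lambda_kz_k$ and $u_i(\lambda)=f(x(\lambda),y_i)$. By Definition 1(i), there is $i$ with $\lambda_i>0$ and $g(z_i,x(\lambda))\le0$. For this index $u_i(\lambda)\ge0$. Thus Lemma 1 applies, and we take $\gamma(s)=x(\pi(s))$. ∎

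**Corollary 3** *In addition to the hypotheses of Theorem 2, assume that*

*(i) $X$ is separable and $f(x,\cdot)$ is upper semicontinuous for each $x\in X$;*

*(ii) for every piecewise affine ray $\gamma$ in $X$ there is $x_0\in X$ such that $\liminf_{s\to\infty}f(\gamma(s),y)\le f(x_0,y)$ for all $y\in X$.*

*Then (EP) has a solution.*

**Proof** Apply Theorem 2 to a dense sequence, and take $x_0$ from (ii). The set $\{y:f(x_0,y)\ge0\}$ is closed and dense in $X$. ∎

**Remark 1** If $X$ is compact and every $f(\cdot,y)$ is upper semicontinuous, any cluster point of $\gamma$ at infinity satisfies (ii). Condition (ii), however, involves only a *lower* limit. On the other hand, [1, Theorem 1] needs neither separability nor continuity on polytopes, so it is not a special case of the corollary.

**Remark 2** Lemma 1 builds on the continuation principle of Browder [5]. Paths through faces of varying dimension occur in simplicial algorithms [17], and finite-dimensional intersection theorems with a continuum of intersection points are given in [15]. What we need here is a single path that eventually remains in each of the infinitely many sets $U_n$.

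## 3 Applications to pairs of operators

In this section $X$ is a nonempty closed convex subset of a reflexive Banach space $E$. For $A:X\to E^*$, the problem $\mathrm{VI}(A,X)$ is (EP) with $f(x,y)=\langle Ax,y-x\rangle$.

The operator $A$ is *bounded* if it maps bounded sets to bounded sets, and *demicontinuous* if it is norm-to-weak continuous. We call it *coercive* if there is $y_0\in X$ such that $\langle Ax,y_0-x\rangle<0$ for all $x\in X$ outside some bounded set. Coercivity is automatic when $X$ is bounded.

Consider the sequences in $X$ that satisfy

$$x_n\rightharpoonup x,\qquad \limsup\langle Ax_n,x_n-x\rangle\le0 .$$

The operator $A$ is *of class $(S_+)$* [7] if all of them converge in norm. It is *pseudomonotone* [3] if all of them satisfy

$$\liminf\langle Ax_n,x_n-y\rangle\ge\langle Ax,x-y\rangle\quad\text{for all } y\in X. \tag{2}$$

Demicontinuous operators of class $(S_+)$ are pseudomonotone.

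**Definition 3** An operator $T:X\to E^*$

(i) has *property* (R) if on every bounded ray in $X$ there is a sequence $x_n\rightharpoonup x$ with $\liminf\langle Tx_n,x_n-x\rangle\ge0$;

(ii) is *pseudomonotone along rays* if on every bounded ray in $X$ there is a sequence $x_n\rightharpoonup x$ such that either $\liminf\langle Tx_n,x_n-x\rangle>0$ or (2) holds with $A=T$.

Passing to subsequences, one sees that pseudomonotone operators satisfy (ii). Taking $y=x$ in (2) shows that (ii) implies (i). If $T$ is weakly sequentially continuous, then $\langle Tx_n,x-y\rangle\to\langle Tx,x-y\rangle$, so (i) and (ii) are equivalent.

**Lemma 4** *Let $A:X\to E^*$ be bounded, demicontinuous and coercive. Then there exist a bounded closed convex set $Y\subseteq X$ and a ray $\gamma$ in $Y$ such that every solution of $\mathrm{VI}(A,Y)$ solves $\mathrm{VI}(A,X)$, and*

$$\limsup_{s\to\infty}\langle A\gamma(s),\gamma(s)-y\rangle\le0\quad\text{for all } y\in Y. \tag{3}$$

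**Proof** Choose $r>\|y_0\|$ so that the coercivity inequality holds for $\|x\|\ge r$, and put $X_r=\{x\in X:\|x\|\le r\}$. A solution of $\mathrm{VI}(A,X_r)$ has norm less than $r$, and therefore solves $\mathrm{VI}(A,X)$.

Let $Y_1=\{y_0\}$. Given a separable closed convex set $Y_n\subseteq X_r$, let $F_n$ be the closed linear span of $A(Y_n)$. It is separable, since $A$ is demicontinuous and closed subspaces are weakly closed. For each member of a countable dense subset of $F_n$, choose a minimizer on $X_r$. Let $Y_{n+1}$ be the closed convex hull of $Y_n$ and these minimizers.

Put $Y=\operatorname{cl}\bigcup_nY_n$ and $F=\operatorname{cl}\bigcup_nF_n$. Each element of $F$ has the same minimum on $Y$ as on $X_r$. Moreover, $A(Y)\subseteq F$ by demicontinuity. Hence solutions on $Y$ are solutions on $X_r$.

On $Y$, the bifunctions $f(x,y)=\langle Ax,y-x\rangle$ and $g(z,x)=-f(x,z)$ satisfy the hypotheses of Theorem 2. We obtain (3) for all $y$ in a countable dense subset of $Y$. Since $A(Y)$ is bounded, (3) extends to all $y\in Y$. ∎

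**Theorem 5** *Let $T,M:X\to E^*$ be bounded and demicontinuous, and let $T+M$ be coercive. Then $\mathrm{VI}(T+M,X)$ has a solution in each of the following cases:*

*(i) $T$ has property (R) and $M$ is of class $(S_+)$;*

*(ii) $T$ is pseudomonotone along rays and $M$ is pseudomonotone.*

**Proof** Apply Lemma 4 to $A=T+M$. Let $x_n\rightharpoonup x$ be a sequence on $\gamma$ given by the relevant part of Definition 3. Then $x\in Y$, and (3) with $y=x$ gives

$$\limsup\langle Mx_n,x_n-x\rangle\le-\liminf\langle Tx_n,x_n-x\rangle\le0. \tag{4}$$

In case (i) it follows that $x_n\to x$. Thus $Ax_n\rightharpoonup Ax$, and (3) shows that $x$ solves $\mathrm{VI}(A,Y)$.

In case (ii), inequality (2) holds for $M$. In particular $\langle Mx_n,x_n-x\rangle\to0$, so (4) excludes the first alternative in Definition 3(ii). Hence (2) also holds for $T$, and by addition for $A$. Together with (3), this gives $\langle Ax,x-y\rangle\le0$ for all $y\in Y$. ∎

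With $M=0$, case (ii) extends the theorem of Brezis for bounded demicontinuous operators. The next theorem, our main result, shows that for continuous $T$ property (R) cannot be weakened.

**Theorem 6** *For a bounded continuous operator $T:X\to E^*$ the following are equivalent:*

*(a) $T$ has property (R);*

*(b) $\mathrm{VI}(T+M,X)$ has a solution for every bounded continuous $M:X\to E^*$ of class $(S_+)$ such that $T+M$ is coercive.*

*If $T$ is also weakly sequentially continuous, they are equivalent to:*

*(c) $\mathrm{VI}(T+M,X)$ has a solution for every bounded demicontinuous pseudomonotone $M:X\to E^*$ such that $T+M$ is coercive.*

**Proof** Theorem 5 gives (a)⇒(b), and also (a)⇒(c) under the additional hypothesis. Clearly (c)⇒(b). It remains to assume that (R) fails and to construct an operator $M$ violating (b).

The statement does not depend on the choice of an equivalent norm. By Troyanski's renorming theorem (see [8]), we may assume that the norm is locally uniformly convex and Fréchet differentiable away from $0$. Its derivative $j:E\setminus\{0\}\to E^*$ is continuous, with $\|j(u)\|=1$ and $\langle j(u),u\rangle=\|u\|$. Moreover,

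$$u_n\rightharpoonup u,\quad\limsup\|u_n\|\le\|u\|\quad\Longrightarrow\quad u_n\to u. \tag{5}$$

Since (R) fails, there is a bounded ray $\gamma$ such that

$$\limsup\langle Tx_n,x_n-x\rangle<0\quad\text{for every sequence } x_n\rightharpoonup x \text{ on } \gamma. \tag{6}$$

Here we may write $\limsup$ because subsequences of a sequence on $\gamma$ are again on $\gamma$. By (6), no sequence on $\gamma$ converges in norm. Hence

$$\delta(z):=\liminf_{s\to\infty}\|\gamma(s)-z\|>0\quad\text{for all } z\in X.$$

*Step 1: a thin neighbourhood of the ray.* For $s\ge0$ put $\eta(s)=1/(s+1)$. Choose $0<r(s)<\min\{\eta(s),\delta(\gamma(s))/4\}$ such that

$$\|Tx-T\gamma(s)\|<\eta(s)\quad\text{whenever } x\in X,\ \|x-\gamma(s)\|<3r(s).$$

By compactness, we can select finitely many parameters from each interval $[n-1,n]$ so as to obtain a sequence $s_k\to\infty$ with the following property. Writing $z_k=\gamma(s_k)$, $r_k=r(s_k)$ and $\eta_k=\eta(s_k)$,

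$$\text{for each } s\ge0 \text{ there is } k\ge1 \text{ with } |s-s_k|<1 \text{ and } \|\gamma(s)-z_k\|<r_k. \tag{7}$$

Let $V_k=\{x\in X:\|x-z_k\|<3r_k\}$ for $k\ge1$. This family is locally finite, because $\delta>0$ and $r_k\to0$. Furthermore, each $V_k$ meets only finitely many $V_l$, since $\|z_l-z_k\|>4r_k$ and $3r_l<r_k$ for large $l$.

The set

$$V_0=\{x\in X:\|x-z_k\|>2r_k \text{ for all } k\ge1\}$$

is relatively open, and $(V_k)_{k\ge0}$ covers $X$. Let $(\beta_k)_{k\ge0}$ be a continuous partition of unity with $\beta_k=0$ outside $V_k$.

*Step 2: a map without fixed points.* For $k\ge1$ take a continuous function $\alpha_k:X\to[0,1]$ that equals $1$ where $\|x-z_k\|\le r_k$ and $0$ where $\|x-z_k\|\ge2r_k$. Define

$$\sigma(x)=\max_{k\ge1}\,(s_k+1)\alpha_k(x),\qquad G(x)=\gamma(\sigma(x)).$$

Then $G:X\to X$ is continuous, and it equals $y_0:=\gamma(0)$ on $V_0$. If $x=\gamma(s)$, then (7) gives $\sigma(x)>s$. Hence $G(x)\ne x$ for all $x\in X$.

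*Step 3: the operator.* Put

$$Sx=\sum_{k\ge1}\beta_k(x)Tz_k,\qquad a(x)=\beta_0(x)(\|Tx\|+1)+\sum_{k\ge1}\beta_k(x)\eta_k,$$

$$Mx=a(x)\,j(x-G(x))-Sx .$$

The operator $M$ is bounded and continuous. By Step 1, $\|Tx-Sx\|<a(x)$. Therefore, for every $x\in X$,

$$\langle Tx+Mx,G(x)-x\rangle\le\big(\|Tx-Sx\|-a(x)\big)\|x-G(x)\|<0 .$$

Thus $\mathrm{VI}(T+M,X)$ has no solution. Since $G=y_0$ outside a bounded set, the same inequality shows that $T+M$ is coercive.

*Step 4: $M$ is of class $(S_+)$.* Let $x_n\rightharpoonup x$ in $X$ with $\limsup\langle Mx_n,x_n-x\rangle\le0$. These assumptions pass to subsequences, so it suffices to find a norm convergent subsequence. The properties of $j$ give

$$\langle Mx_n,x_n-x\rangle\ge a(x_n)\big(\|x_n-G(x_n)\|-\|x-G(x_n)\|\big)-\langle Sx_n,x_n-x\rangle. \tag{8}$$

Let $I_n=\{k\ge1:x_n\in V_k\}$, which is a finite set. After passing to a subsequence, we are in one of two cases.

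*Case 1: all the $I_n$ lie in one finite set.* Then $\sigma(x_n)$ is bounded, $Sx_n$ stays in a bounded subset of a finite-dimensional space, and $a(x_n)$ stays between two positive constants. Along a subsequence, $G(x_n)\to z$ and $Sx_n$ converges in norm. From (8) we get $\limsup\|x_n-z\|\le\|x-z\|$. By (5), $x_n\to x$ along this subsequence.

*Case 2: the $I_n$ are nonempty and $\max I_n\to\infty$.* Each $V_k$ with $k\ge1$ meets only finitely many others, so $\min I_n\to\infty$ too. For $k_n\in I_n$ we have $\|x_n-z_{k_n}\|\to0$ and $\|Tx_n-Tz_{k_n}\|\to0$. In particular, $(x_n)$ has no norm convergent subsequence. By (6) and (5), there is $c>0$ such that, for large $n$,

$$\langle Tx_n,x_n-x\rangle\le-c,\qquad \|x_n-y_0\|-\|x-y_0\|\ge c .$$

Write $b_n=\beta_0(x_n)$. Since $\min I_n\to\infty$,

$$a(x_n)=b_n(\|Tx_n\|+1)+o(1),\qquad \|Sx_n-(1-b_n)Tx_n\|\to0 .$$

Also, $G(x_n)=y_0$ whenever $b_n>0$. Hence (8) yields

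$$\langle Mx_n,x_n-x\rangle\ge b_nc+(1-b_n)c+o(1)=c+o(1).$$

This contradicts the assumption on $(x_n)$, so Case 2 does not occur. ∎

**Remark 3** Let $X$ be bounded. Suppose that an existence theorem holds for some class of bounded continuous operators on $X$, and that this class is stable under addition of bounded continuous $(S_+)$ operators. By Theorem 6, every member of the class has property (R), whatever form the hypotheses of that theorem take.

**Remark 4** Step 2 adapts Klee's construction of a fixed point free map from a closed ray [16].

The closest earlier converse is the linear theorem of [9]. There the set and the right-hand side vary, whereas here the set is fixed and the second operator varies, so neither theorem contains the other. For a bounded linear $T$ on $X=E$ the two criteria agree. Indeed, if $T$ is not pseudomonotone, there is a weakly null sequence with $\langle Tx_n,x_n\rangle\le-1$. Passing to a subsequence, we may assume that $\langle Tx_n,x_{n+1}\rangle$ and $\langle Tx_{n+1},x_n\rangle$ tend to $0$. The polygonal ray through the points $x_n$ then violates (R).

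For nonlinear operators, property (R) is strictly weaker than pseudomonotonicity.

**Example 1** Let $X$ be the closed ball of radius $\rho$ about the origin in $\ell_2$, and let

$$Tx=(x_k-x_k^3)_{k\ge1}.$$

This operator is bounded, continuous and weakly sequentially continuous. Put $q(x)=\sum_k(x_k^2-x_k^4)$. If $x^n\rightharpoonup x$, then

$$\langle Tx^n,x^n-x\rangle=q(x^n)-q(x)+o(1).$$

For $\rho\le1$ all terms of $q$ are nonnegative, and Fatou's lemma shows that $T$ is pseudomonotone. For $\rho>1$ the sequence $\rho e_n$ shows that it is not.

Now let $\rho\le\sqrt2$. The relatively open sets $O_k=\{x\in X:|x_k|>1\}$ are pairwise disjoint. A ray therefore either lies outside their union at arbitrarily large times or, by connectedness, eventually remains in a single $O_k$. In both cases it carries a sequence $x^n\rightharpoonup x$ along which all terms of $q$, except possibly one fixed term, are nonnegative. By Fatou's lemma, $\liminf q(x^n)\ge q(x)$. Thus (R) holds.

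If $\rho>\sqrt2$, consider the ray

$$\gamma(n-1+t)=\rho\big(\sqrt{1-t}\,e_n+\sqrt t\,e_{n+1}\big),\qquad n\ge1,\ 0\le t\le1 .$$

It tends weakly to $0$ and satisfies $q(\gamma(s))\le\rho^2-\rho^4/2<0$. Thus (R) fails.

By Theorem 6, $\mathrm{VI}(T+M,X)$ is solvable for all bounded demicontinuous pseudomonotone $M$ if and only if $\rho\le\sqrt2$. No symmetry or potential is required of $M$.

## 4 Weakly continuous operators, vector variational inequalities

We now turn to the setting of [1, Theorem 11 and Corollary 12], where the operator is continuous only for a weak topology on its range. The Hartman–Stampacchia theorem [14] was extended by Browder [6] to compact convex sets in locally convex spaces, for operators that are continuous into the strong dual. For weak\* continuous operators, Ricceri [19] obtained existence under additional hypotheses, including a nonempty relative interior. Frasca and Villani [11] gave affine counterexamples on Hilbert balls.

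The next theorem gives exact conditions. Its sufficiency parts follow the usual argument. For necessity we again use a ray, this time in the dual. Recall that a topological space is *sequential* if its sequentially closed subsets are closed.

**Theorem 7** *Let $X$ be a nonempty compact convex subset of a Hausdorff topological vector space $E$. Let $\tau$ be a vector topology on $E^*$ that is finer than or equal to $\sigma(E^*,E)$.*

*(i) The problem*

$$\text{find } x_0\in X \text{ such that } \max_{t\in T(x_0)}\langle t,y-x_0\rangle\ge0 \text{ for all } y\in X \tag{9}$$

*is solvable for every upper semicontinuous $T:X\rightrightarrows(E^*,\tau)$ with nonempty compact values if and only if every $\tau$-compact subset of $E^*$ is equicontinuous on $X$.*

*(ii) Suppose that $X$ is sequential. Then (9) is solvable for every continuous single-valued $T:X\to(E^*,\tau)$ if and only if every $\tau$-null sequence tends to $0$ uniformly on $X$.*

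*In either case, if the condition fails, $T$ can be chosen so that, for some $\varepsilon>0$,*

$$\inf_{y\in X}\max_{t\in T(x)}\langle t,y-x\rangle\le-\varepsilon\quad\text{for all } x\in X.$$

**Proof** *Sufficiency.* Put $f(x,y)=\max_{t\in T(x)}\langle t,y-x\rangle$.

In (i), the set $T(X)$ is $\tau$-compact, and hence equicontinuous on $X$. The pairing is therefore jointly continuous on $T(X)\times X$, and $f(\cdot,y)$ is upper semicontinuous by Berge's theorem [1, Lemma 10]. In (ii), $x_n\to x$ implies that $Tx_n\to Tx$ uniformly on $X$. Thus $f(\cdot,y)$ is sequentially continuous, and hence continuous.

In both cases $f(x,\cdot)$ is convex and $f(x,x)=0$. Ky Fan's lemma [10] gives a common point of the compact sets $\{x:f(x,y)\ge0\}$, $y\in X$.

*Necessity.* Suppose that the condition in (i) fails for a compact set $K$. Then $K|_X$ is not totally bounded in $C(X)$, so it contains a uniformly separated sequence. By a theorem of Grothendieck [13], pointwise compact subsets of $C(X)$ are pointwise sequentially compact. Hence there are $u_n,u\in K$, $y_n\in X$ and $\delta>0$ such that

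$$u_n\to u \text{ pointwise on } X,\qquad |\langle u_n-u,y_n\rangle|\ge\delta .$$

If the condition in (ii) fails, we have the same data with $u=0$ and $(u_n)$ $\tau$-null.

Put $t_n=-(u_n-u)/\langle u_n-u,y_n\rangle$. These functionals lie in a $\tau$-compact set, tend to $0$ pointwise on $X$, and satisfy $\langle t_n,y_n\rangle=-1$. In case (ii) they are $\tau$-null.

Let $\bar y$ be a cluster point of $(y_n)$. For large $n$ we have $|\langle t_n,\bar y\rangle|<1/4$, and then $|\langle t_n,y_m\rangle|<1/4$ for infinitely many $m$. We can therefore pass inductively to a subsequence for which

$$|\langle t_n,y_{n+1}\rangle|<\tfrac14,\qquad|\langle t_{n+1},y_n\rangle|<\tfrac14 .$$

Define $p(n+\theta)=(1-\theta)t_n+\theta t_{n+1}$ for $0\le\theta\le1$. Testing at $y_n$ when $\theta\le1/2$, and at $y_{n+1}$ otherwise, we obtain

$$\min_{y\in X}\langle p(s),y\rangle\le-\tfrac38\quad\text{for all } s\ge1. \tag{10}$$

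The path $p$ lies in a $\tau$-compact set. Hence the set $\Lambda$ of its cluster points at infinity is nonempty and compact, and the mapping

$$P(s)=\{p(s)\}\ \ (s<\infty),\qquad P(\infty)=\Lambda$$

is upper semicontinuous on $[1,\infty]$. Every element of $\Lambda$ vanishes on $X$. In case (ii), $\Lambda=\{0\}$.

The image of $X$ under $x\mapsto(\langle t_n,x\rangle)_n$ is a compact subset of $\mathbb R^{\mathbb N}$. It is covered by the closed sets $\{\xi:|\xi_n|\le1/8\text{ for all }n\ge m\}$, $m\geq1$. By Baire's theorem, one of these contains a nonempty relatively open subset of the image. Thus there are $\bar x\in X$, $N\in\mathbb N$ and $\rho>0$ such that, with

$$d(x)=\Big(\sum_{i\le N}\langle t_i,x-\bar x\rangle^2\Big)^{1/2},$$

we have

$$|\langle p(s),x\rangle|\le\tfrac18\quad\text{whenever } x\in X,\ d(x)<\rho,\ s\ge N. \tag{11}$$

Put $b(x)=\sum_{i\le N}\langle t_i,x-\bar x\rangle t_i$, and choose $L$ with

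$$L/4\ge\rho^2+\sup_{x,y\in X}|\langle b(x),y-x\rangle| .$$

Define a continuous function $\sigma:X\to[N,\infty]$ by $\sigma(x)=N+1/(\rho-d(x))$ if $d(x)<\rho$, and $\sigma(x)=\infty$ otherwise. Set

$$T(x)=b(x)+L\,P(\sigma(x)).$$

This mapping is upper semicontinuous and has nonempty compact values. In case (ii) it is single-valued and continuous.

If $d(x)\ge\rho$, then $\langle t,\bar x-x\rangle=-d(x)^2\le-\rho^2$ for all $t\in T(x)$. If $d(x)<\rho$, then (10) and (11) provide $y\in X$ with $\langle p(\sigma(x)),y-x\rangle\le-1/4$. By the choice of $L$, the only element $t$ of $T(x)$ satisfies $\langle t,y-x\rangle\le-\rho^2$. This proves necessity and the last assertion, with $\varepsilon=\rho^2$. ∎

A Banach space $E$ has the *Schur property* if its weakly null sequences are norm null. It has the *Dunford–Pettis property* if $\langle t_n,x_n\rangle\to0$ for all weakly null sequences $(x_n)$ in $E$ and $(t_n)$ in $E^*$.

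**Corollary 8** *Let $E$ be a Banach space, and let $X$ range over its nonempty weakly compact convex subsets, endowed with the weak topology.*

*(i) Problem (9) is solvable for all $X$ and all upper semicontinuous $T:X\rightrightarrows(E^*,\sigma(E^*,E))$ with nonempty compact values if and only if $E$ has the Schur property.*

*(ii) Problem (9) is solvable for all $X$ and all weak-to-weak continuous $T:X\to E^*$ if and only if $E$ has the Dunford–Pettis property.*

**Proof** Weakly compact sets are sequential and sequentially compact, and their closed convex hulls are weakly compact.

Weak\* compact subsets of $E^*$ are bounded, and the unit ball of $E^*$ is equicontinuous on $X$ exactly when $X$ is norm compact. This holds for all $X$ exactly when $E$ has the Schur property. Likewise, the Dunford–Pettis property is equivalent to the uniform convergence of weakly null sequences of $E^*$ on weakly compact subsets of $E$. Now apply Theorem 7. ∎

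Finally, let $E_1,E_2$ be normed spaces, and let $C\ne E_2$ be a closed convex cone in $E_2$ with nonempty interior. Endow $L(E_1,E_2)$ with the strong operator topology. For $T:X\rightrightarrows L(E_1,E_2)$, the vector problem considered in [1] is to

$$\text{find } x_0\in X \text{ such that } \forall y\in X\ \exists A\in T(x_0):\ A(y-x_0)\notin-\operatorname{int}C. \tag{12}$$

**Theorem 9** *Let $X$ be a nonempty compact convex subset of $E_1$. Problem (12) is solvable for every upper semicontinuous $T$ with nonempty compact values if and only if every $\sigma(E_1^*,E_1)$-compact set is equicontinuous on $X$. It is solvable for every continuous single-valued $T$ if and only if every $\sigma(E_1^*,E_1)$-null sequence tends to $0$ uniformly on $X$.*

**Proof** We scalarize, following [18]. Fix $c\in\operatorname{int}C$ and a nonzero $e^*\in E_2^*$ that is nonnegative on $C$. Then $e^*$ is negative on $-\operatorname{int}C$. The maps $A\mapsto e^*\circ A$ and $t\mapsto\langle t,\cdot\rangle c$ are continuous for the strong operator and weak\* topologies.

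A solution of (9) for $e^*\circ T$ solves (12) for $T$. Conversely, for a mapping $T_0$ with values in $E_1^*$, problem (12) for $T(x)=\{\langle t,\cdot\rangle c:t\in T_0(x)\}$ is exactly problem (9) for $T_0$. Both assertions now follow from Theorem 7. ∎

**Example 2** Let $E_1$ be the vector space $\ell_2$ with the norm $(\sum_n4^{-n}x_n^2)^{1/2}$. The set $X=\{x:\sum_nx_n^2\le1\}$ is convex and compact in this norm. The coordinate functionals belong to $E_1^*$ and are weak\* null, but each has supremum $1$ on $X$. By Theorem 7, there is a norm-to-weak\* continuous operator $T:X\to E_1^*$ whose variational inequality has no solution.

**Remark 5** In Example 2 the coercivity assumption of [1] holds with $K=X$. Hence [1, Theorem 11 and Corollary 12] are not valid in arbitrary normed spaces, or even in all inner product spaces. The step that fails is the joint continuity of $(A,x)\mapsto A(y-x)$. If $E_1$ is complete, or merely barrelled, the Banach–Steinhaus theorem provides this continuity on compact sets, which is all that the argument in [1] requires.
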